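# The Gap between Parzen Windows and Regularized Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Parzen Windows is the limit of regularized least squares (RLS) and of support vector machines under heavy regularization. It is universally consistent, and so are these machines under light regularization. We study what happens in between. Let $m$ be the sample size and $d$ the dimension, and let the width $\sigma$ and the regularization parameter $\lambda$ satisfy $\sigma\to0$, $m\sigma^d\to\infty$ and $m\lambda\to\infty$. For a general class of kernels and convex losses, we prove universal consistency outside the gap $\sigma^d\ll\lambda\ll1$. Inside the gap, whatever the loss, universal consistency requires that every kernel interpolant of the constant 1 be nonnegative. Under a regularity condition on the spectrum of the kernel, this is also sufficient. In high dimension no radial nonincreasing kernel has this property, and the failure is almost total: RLS trained only on positive labels can classify 99% of the test points as negative. We also prove a finite sample error bound for RLS above the barrier of Zhang, Peng and Riedel, and show that this barrier is sharp.

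## Introduction

Zhang, Peng, and Riedel (2005) observed that Parzen Windows is the first term of a Neumann series for RLS. The series converges when $\lambda$ exceeds the barrier $(\|B\|_\infty-1)/m$, where $B$ is the off-diagonal part of the kernel matrix. The two methods are thus joined by a path of classifiers indexed by $\lambda$. A similar limit holds for support vector machines (van Rooyen, Menon, & Williamson 2015).

Both ends of this path are understood. Parzen Windows is universally consistent when $\sigma\to0$ and $m\sigma^d\to\infty$ (Devroye & Krzyżak 1989). Kernel machines are consistent when their convex risk tends to its minimum (Zhang 2004; Steinwart 2005; Bartlett, Jordan, & McAuliffe 2006). With shrinking widths, that argument covers $\lambda\ll\sigma^d$. The closest earlier result is due to Vert and Vert (2006), who proved consistency for $\lambda$ of order $\sigma^d$, for the Gaussian kernel and inputs with a bounded density. Inconsistency is known for too little regularization (Rakhlin & Zhai 2019; Haas et al. 2023) and for restricted linear classes (Long & Servedio 2010).

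A classifier uses only the sign of the fitted function, so one might expect further shrinkage to be harmless. We show that it is not. Our contributions are: (1) determining which regularization sequences give universal consistency, through a criterion on the kernel that does not involve the loss (Corollary 16); (2) proving that in high dimension every radial nonincreasing kernel fails in the gap, with error close to one (Theorem 10); (3) giving a finite sample error bound above the barrier, and proving that the barrier cannot be lowered by any constant factor (Theorems 3 and 10).

## Parzen Windows

Let $(X,Y),(X_1,Y_1),\dots,(X_m,Y_m)$ be independent and identically distributed in $\mathbb R^d\times\{-1,1\}$. Let $\mu$ be the law of $X$ and $\eta(x)=E[Y\mid X=x]$. Given a fitted function $f$, call $x$ *bad* if $\eta(x)\ne0$ and $\eta(x)f(x)\le0$. The error of $\operatorname{sign}f$ exceeds the Bayes error by at most $\int_{\rm bad}|\eta|\,d\mu$. A rule is *universally consistent* if its expected error tends to the Bayes error for every distribution.

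A *window* is a continuous positive definite function $k:\mathbb R^d\to[0,1]$ with $k(0)=1$ and
$$\kappa=\sum_{j\in\mathbb Z^d}\ \sup_{j+[-1,1]^d}k<\infty .$$
Its Fourier transform $\hat k$ is positive near 0, so $k$ is strictly positive definite. Put $k_\sigma(x)=k(x/\sigma)$, and let $\|\cdot\|$ be the norm of the Hilbert space induced by $k_\sigma$. The Parzen classifier is the sign of $\sum_iY_ik_\sigma(x-X_i)$.

After a dilation of $k$, we may assume that $k\ge1/2$ on $[-1,1]^d$. The half-open cubes of the grid $\sigma\mathbb Z^d$ are called *cells*, and $Q(x)$ is the cell of $x$. Put $p(x)=\int k_\sigma(x-y)\,d\mu(y)$ and
$$\mathcal E_m=\iint|\eta(x)-\eta(y)|\frac{k_\sigma(x-y)}{p(x)}\,d\mu(x)\,d\mu(y)+\int\min\{1,(mp)^{-1/2}\}\,d\mu .$$
These are the usual bias and noise terms of Parzen Windows. The next lemma collects standard covering estimates (see Devroye, Györfi, & Lugosi 1996, Chapter 10).

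**Lemma 1** *(i) If a measure $\nu$ gives every cell mass at most $t$, then $\int k_\sigma(x-y)\,d\nu(y)\le\kappa t$ and $\int f^2d\nu\le\kappa t\|f\|^2$.*

*(ii) For every $y$, $\int k_\sigma(x-y)p(x)^{-1}d\mu(x)\le2\kappa$. The part of this integral over $|x-y|>R\sigma$ is at most $2\kappa_R$, where $\kappa_R\to0$ as $R\to\infty$.*

*(iii) If $\sigma\to0$ and $m\sigma^d\to\infty$, then $\mathcal E_m\to0$.*

**Proof** For (i), sum over cells and apply Schur's test. For (ii), sum over cells using $p(x)\ge\mu(Q(x))/2$. Here $\kappa_R$ is a tail of the series for $\kappa$.

By (ii), the first term of $\mathcal E_m$ tends to zero for bounded uniformly continuous $\eta$. It changes by at most $(1+2\kappa)\int|\eta-\eta'|\,d\mu$ when $\eta$ is replaced by $\eta'$, so it tends to zero in general. In a bounded region, the cells of mass below $T/m$ have total mass $O(T/(m\sigma^d))$. Hence $mp(X)\to\infty$ in probability. ∎

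## Regularized Kernel Machines

A *loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ that is differentiable at 0, with $b=-\ell'(0)>0$, and for which $\sqrt{1+\ell}$ is Lipschitz. The square, hinge, squared hinge and logistic losses all qualify. The machine is the sign of
$$f_m=\arg\min_f\ \frac1m\sum_{i=1}^m\ell(Y_if(X_i))+\lambda\|f\|^2. \tag{1}$$
RLS is the case $\ell(t)=(1-t)^2$. In all asymptotic statements, $\sigma$ and $\lambda$ are deterministic sequences with
$$\sigma\to0,\qquad m\sigma^d\to\infty,\qquad m\lambda\to\infty. \tag{2}$$
They *enter the gap* if $\lambda\to0$ and $\lambda/\sigma^d\to\infty$ along some subsequence. Constants $C$ may depend on $k$ and $\ell$.

Define
$$\psi(\eta,t)=\tfrac{1+\eta}2\ell(t)+\tfrac{1-\eta}2\ell(-t),\qquad J_\nu(f)=\int\psi(\eta,f)\,d\nu+\lambda\|f\|^2,$$
and write $J=J_\mu$ and $\psi^*(\eta)=\inf_t\psi(\eta,t)$. The derivative of $\psi(\eta,\cdot)$ at 0 is $-b\eta$. By strong convexity, any two $\varepsilon$-minimizers $f,g$ of $J_\nu$ satisfy $\lambda\|f-g\|^2\le4\varepsilon$.

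The optimality condition for (1) is
$$2m\lambda f_m=\sum_i\alpha_ik_\sigma(\cdot-X_i),\qquad \alpha_i\in-Y_i\,\partial\ell(Y_if_m(X_i)). \tag{3}$$
We take the admissible vector $\alpha$ of least norm, so that the $\alpha_i$ are exchangeable. Let $f'_m$ be the solution obtained when $(X_1,Y_1)$ is replaced by an independent copy. The next lemma is the stability argument of Bousquet and Elisseeff (2002).

**Lemma 2** *If $m\lambda\ge1$, then $\lambda\|f_m\|^2\le\ell(0)$, $\frac1m\sum\alpha_i^2\le C$, and*
$$E\|f_m-f'_m\|^2\le\frac C{(m\lambda)^2},\qquad EJ(f_m)\le\inf J+\frac C{m\lambda}.$$

**Proof** Comparison with $f=0$, together with $|\ell'|^2\le C(1+\ell)$, gives the first two claims. Delete the first summand of (1). The remaining objective has the subgradient $\alpha_1k_\sigma(\cdot-X_1)/m$ at $f_m$, so its minimizer is within $|\alpha_1|/(2m\lambda)$ of $f_m$. The same argument applies to $f_m'$, which gives the third claim.

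Since $\sqrt{1+\ell}$ is Lipschitz, it follows that $E\ell(Y_1f'_m(X_1))\le E\ell(Y_1f_m(X_1))+C/(m\lambda)$. The left side is the expected test loss, and the expected minimum of (1) is at most $\inf J$. ∎

## Error Bound above the Barrier

Let $K_{ij}=k_\sigma(X_i-X_j)$ and $B=K-I$, and let $\|B\|_\infty$ be the largest row sum. The RLS coefficients solve $(K+m\lambda I)c=y$. The condition of Zhang, Peng, and Riedel is $\|B\|_\infty<1+m\lambda$. They transfer an error bound from RLS to Parzen Windows. We transfer one in the other direction.

**Theorem 3** *Let $\theta<1$ and $m\ge2$, and let $\lambda$ depend on the data in any way. For every distribution, RLS satisfies*
$$E\Big[\mathbf 1\{\|B\|_\infty\le\theta(1+m\lambda)\}\int_{\rm bad}|\eta|\,d\mu\Big]\le\frac{C\,\mathcal E_m}{(1-\theta)^2}.$$

**Proof** Put $\eta_j=\eta(X_j)$, $e_j=Y_j-\eta_j$ and $W_j(x)=k_\sigma(x-X_j)/\sum_lk_\sigma(x-X_l)$, with $0/0=0$. Let
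$$\Delta(x)=\sum_jW_j(x)|\eta_j-\eta(x)|+\Big|\sum_jW_j(x)e_j\Big|\le4 .$$
Call $x$ exceptional if $\sum_lk_\sigma(x-X_l)<mp(x)/2$. By Chebyshev's inequality this has probability at most $4/(mp(x))$. Also $E|\sum_jk_\sigma(x-X_j)e_j|\le\sqrt{mp(x)}$. Hence $E\Delta(X)\le C\mathcal E_m$. Likewise $E\Delta_i\le C\mathcal E_m$, where $\Delta_i$ is computed at $X_i$ from the other $m-1$ points.

On the event in question, $T=B/(1+m\lambda)$ is symmetric with nonnegative entries and row sums at most $\theta$. The vector
$$v=(I+T)^{-1}\mathbf 1=(I-T^2)^{-1}(\mathbf 1-T\mathbf 1)$$
has entries at least $1-\theta$. They are at most 1, since $v=\mathbf 1-Tv$. With $\eta v$ denoting the entrywise product,
$$(I+T)(\eta v+e)=y+s,\qquad s_i=\sum_jT_{ij}\big((\eta_j-\eta_i)v_j+e_j\big),$$
and $|s_i|\le\Delta_i$. Therefore $(1+m\lambda)c=\eta v+e-r$, where $r=(I+T)^{-1}s$ satisfies $\sum|r_i|\le(1-\theta)^{-1}\sum\Delta_i$.

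At a nonexceptional point, $f_m(x)$ has the sign of $\sum_jW_j(x)(\eta_jv_j+e_j-r_j)$. If such a point is bad, then
$$(1-\theta)|\eta(x)|\le\Delta(x)+\frac2m\sum_j\frac{k_\sigma(x-X_j)}{p(x)}|r_j|.$$
Integrate using Lemma 1(ii), take expectations, and add the probability that $X$ is exceptional. ∎

## Consistency outside the Gap

The local behavior of the machine is governed by the *load*
$$M(x)=\mu(Q(x))/\lambda .$$
Where the load is small, the machine behaves like Parzen Windows.

**Lemma 4** *If $\varepsilon_m\to0$, then $P(X\text{ is bad},\ M(X)\le\varepsilon_m)\to0$.*

**Proof** Passing to a subsequence, assume that the law of $M(X)$ converges to a law $\pi$ on $[0,\infty]$. Let $L=\{M\le\varepsilon_m\}$. We may enlarge $\varepsilon_m$, still tending to zero, so that $\mu(L)\to\pi\{0\}$. Then
$$\lim_{t\to0}\limsup_m\mu\{\varepsilon_m<M<t\}=0. \tag{4}$$
By (3),
$$\frac{2\lambda f_m(x)}{p(x)}=\frac b m\sum_iY_i\frac{k_\sigma(x-X_i)}{p(x)}+\frac1m\sum_i(\alpha_i-bY_i)\frac{k_\sigma(x-X_i)}{p(x)} .$$
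The expected $L^1(\mu)$ distance of the first term from $b\eta$ is at most $2b\mathcal E_m$. The expected $L^1$ norm of the second term on $L$ is at most $E[|\alpha_1-bY_1|\Gamma(X_1)]$, where
$$\Gamma(y)=\int_L\frac{k_\sigma(x-y)}{p(x)}\,d\mu(x)\le2\kappa .$$
Since $E\alpha_1^2\le C$, it suffices to show that $|\alpha_1-bY_1|\Gamma(X_1)\to0$ in probability.

Let $Q$ be a cell of load at least $t$. The part of $L$ within distance $R\sigma$ of $Q$ has mass at most $C_R\varepsilon_m\lambda$. Hence
$$\int_Q\Gamma\,d\mu\le(C_R\varepsilon_m/t+2\kappa_R)\,\mu(Q).$$
With (4), this gives $\int_{L^c}\Gamma\,d\mu\to0$.

On $L$, Lemma 1(i) gives $\int_L(f_m')^2d\mu\le\kappa\varepsilon_m\ell(0)$. Since $f_m'$ is independent of $X_1$, Lemma 2 shows that $f_m(X_1)\mathbf 1_L(X_1)\to0$ in probability. Differentiability of $\ell$ at 0 then gives $(\alpha_1-bY_1)\mathbf 1_L(X_1)\to0$ in probability. ∎

**Theorem 5** *If the parameters do not enter the gap, the machine is universally consistent, for every window and every loss.*

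**Proof** Passing to subsequences leaves two cases.

*Case 1: $\lambda$ is bounded away from zero.* If $x$ is not an atom, then $M(x)\to0$, so Lemma 4 covers the nonatomic part. Let $x$ be an atom, say with $\eta(x)>0$. By (3) and the Cauchy–Schwarz inequality,
$$2\lambda f_m(x)=\frac1m\sum_{X_i=x}\alpha_i+o_P(1).$$
If $f_m(x)\le0$, convexity gives $\alpha_i\ge bY_i$ in this sum. The right side is then at least $b\,\mu\{x\}\eta(x)-o_P(1)$. Hence $P(f_m(x)\le0)\to0$.

*Case 2: $\lambda/(\sigma^d\int k)\to\gamma<\infty$.* We use the limiting functional of Vert and Vert (2006),
$$J_0(f)=\int\psi(\eta,f)\,d\mu+\gamma\int f^2dx .$$
Schur's test gives $\int f^2dx\le\sigma^d(\int k)\|f\|^2$, so $J_0(f_m)\le J(f_m)+o(1)$. For continuous, compactly supported $u$, the function $g=k_\sigma*u/(\sigma^d\int k)$ tends uniformly to $u$, and $\|g\|^2\le\int u^2dx/(\sigma^d\int k)$. By Lemma 2, $\limsup EJ_0(f_m)\le\inf_uJ_0(u)$.

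Write Lebesgue measure as $w\,d\mu$ plus a part singular to $\mu$, and put $\Psi_x(t)=\psi(\eta(x),t)+\gamma w(x)t^2$. Then $J_0(f)\ge\int\Psi_x(f(x))\,d\mu$. Moreover $\inf_uJ_0(u)=\int\inf_t\Psi_x(t)\,d\mu$. To see this, minimize $\Psi_x$ over $[-N,N]$ for $|x|\le N$, and use the value zero elsewhere and on the $\mu$-null set carrying the singular part. Approximate this function boundedly in $L^2(\mu+dx)$ by continuous ones, and let $N\to\infty$.

At a bad point, $\Psi_x(f_m(x))\ge\Psi_x(0)>\inf_t\Psi_x(t)$, because $\Psi_x'(0)=-b\eta(x)$. The last difference does not depend on $m$. Thus $P(X\text{ is bad})\to0$. ∎

## Failure inside the Gap

For a finite set $S$, let $I_S$ be the combination of the translates $k(\cdot-z)$, $z\in S$, that equals 1 on $S$. We call $k$ *safe* if $I_S\ge0$ on $\mathbb R^d$ for every $S$.

Our counterexamples have a constant $\eta=\eta_0>0$. We write $\psi(t)=\psi(\eta_0,t)$ and require that $\psi$ have a unique minimizer $a$, which is then positive. For RLS, $\eta_0=1$ is allowed. For any loss, all but countably many $\eta_0\in(0,1)$ are allowed. Indeed, $\psi$ is coercive. If it is constant on an interval, then $\ell$ is affine on that interval and on its mirror image, and the two slopes determine $\eta_0$.

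A *pattern* is a finite measure $\nu$ with compact support and mass $|\nu|>0$. For width 1, put
$$F_\nu=\arg\min_f\int\psi(f)\,d\nu+\|f\|^2,\qquad e(\nu)=\nu\{F_\nu<0\}/|\nu| .$$
The next lemma turns one pattern into a fixed distribution that defeats the machine at infinitely many sample sizes.

**Lemma 6** *Let the parameters enter the gap, and let $\nu$ be a pattern. There is a law $\mu$ on $[0,1]^d$ for which, with $\eta\equiv\eta_0$,*
$$\limsup_mP(f_m(X)<0)\ge e(\nu).$$
*If also $k*\nu<\theta$ on the support of $\nu$ and $m\lambda/\log m\to\infty$, the event may be intersected with $\{\|B\|_\infty<\theta m\lambda\}$.*

**Proof** Work along a subsequence in the gap. Let $\Pi_m(\mu)$ be the probability of the event. For fixed labels, the event is an open condition on $(X_1,\dots,X_m,X)$. So $\Pi_m$ is lower semicontinuous in the weak topology, and the sets
$$\{\mu:\Pi_m(\mu)>e(\nu)-1/j\text{ for some }m\ge j\}$$
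are open. By Baire's theorem it suffices to show that they are dense.

Let $\mu$ have finite support in the interior of the cube. Put $N=\lfloor1/(\lambda|\nu|)\rfloor$. In the gap, $N\to\infty$ and $N\sigma^d\to0$. Using small grids around the atoms, we can choose $N$ centers whose mutual distances divided by $\sigma$ tend uniformly to infinity, and whose empirical law tends to $\mu$. Let $\nu_j$ and $F_j$ be the copies of $\nu$ and $F_\nu$ dilated by $\sigma$ and moved to the $j$th center. Then $\mu_m=\sum_j\nu_j/(N|\nu|)$ tends to $\mu$. We show that $\liminf\Pi_m(\mu_m)\ge e(\nu)$.

By optimality, $2F_j=k_\sigma*(c_j\nu_j)$ with uniformly bounded functions $c_j\in-\partial\psi(F_j)$. Let $g=\sum_jF_j$. Since $\kappa_R\to0$, we have $g=F_j+o(1)$ uniformly on the support of $\nu_j$. There, for every $f$,
$$\psi(f)\ge\psi(F_j)-c_j(f-F_j)\ge\psi(g)-c_j(f-g)-o(1).$$
Let $\tilde J(f)=\lambda\sum_j\int\psi(f)\,d\nu_j+\lambda\|f\|^2$. Since $\sum_j\int c_j(f-g)\,d\nu_j=2\langle g,f-g\rangle$,
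$$\tilde J(f)\ge\tilde J(g)+\lambda\|f-g\|^2-o(1).$$
In particular $\tilde J(g)$ is bounded. Also $\tilde J\le J_{\mu_m}\le(1+o(1))\tilde J$. Lemma 2, whose constants do not depend on the distribution, now gives $E\lambda\|f_m-g\|^2\to0$ under $\mu_m$. The loads of $\mu_m$ are bounded, so $E\int(f_m-g)^2d\mu_m\to0$ by Lemma 1(i). This proves the first claim.

For the second, given $X_i$, the $i$th row sum of $B$ is a sum of independent variables in $[0,1]$. For large $m$ its mean is at most $\theta'm\lambda$, with a fixed $\theta'<\theta$. Chernoff's bound and a union bound give $P(\|B\|_\infty\ge\theta m\lambda)\to0$ under $\mu_m$. ∎

**Theorem 7** *If $k$ is not safe and the parameters enter the gap, the machine is not universally consistent, whatever the loss.*

**Proof** Let $I_S(z)<0$. Give each point of $S$ weight $W$. As $W\to\infty$, the values of $F_\nu$ on $S$ tend to $a$, so $F_\nu\to aI_S$. Fix $W$ with $F_\nu(z)<0$. Adding a small enough weight at $z$ preserves this inequality and makes $e(\nu)>0$. The expected excess error is at least $\eta_0P(f_m(X)<0)$, so Lemma 6 applies. ∎

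## Radial Windows in High Dimension

We first construct patterns for the Gaussian window, and then transfer them to every radial nonincreasing window.

**Lemma 8** *Let $k(x)=e^{-|x|^2}$ on $\mathbb R^n$.*

*(i) For $n\ge2$, $k$ is not safe.*

*(ii) For $n\ge2$, there is a finitely supported pattern with $e(\nu)\ge1-C(337/384)^n$, where $C$ depends only on $\psi$.*

*(iii) For RLS with $\eta_0=1$, any $\theta>1$ and large $n$, there is a finitely supported pattern with $e(\nu)>0$ and $k*\nu<\theta$ on its support.*

**Proof** Define $u>0$ by $e^{-u^2}=3/4$.

(i) In the plane, the interpolant on the two points $(\pm u,0)$ takes the value $\frac{384}{337}e^{-1/16}>1$ at $(0,\frac14)$. Let $S$ consist of these three points. Then the coefficient $c_3$ of the third point in $I_S$ is negative. So
$$I_S(0,y)=e^{-y^2}\big(\text{const}+c_3e^{y/2-1/16}\big)<0$$
for large $y$. Fix such a point $z=(0,y)$.

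(ii) As in Theorem 7, fix a weight $W$ on each point of $S$ so that the solution $F_0$ has $F_0(z)=-\gamma<0$. Embed the plane in $\mathbb R^n$, and spread a total weight $V$ uniformly over the cube $\{z\}\times\{\pm u\}^{n-2}$. On the cube, $F_0=-\gamma(3/4)^{n-2}$. The average $\bar k$ of the translates of $k$ over the cube has
$$\|\bar k\|^2=\Big(\frac{1+(3/4)^4}2\Big)^{n-2}=\Big(\frac{337}{512}\Big)^{n-2}.$$
By symmetry, the new solution $F$ is constant on the cube, with value $\langle F,\bar k\rangle$. Let $C_0$ bound the subgradients of $\psi$ on $[-\gamma,0]$. Strong convexity gives
$$\|F-F_0\|^2\le V\big(\psi(\langle F_0,\bar k\rangle)-\psi(\langle F,\bar k\rangle)\big)\le VC_0\|F-F_0\|\,\|\bar k\| .$$
The value on the cube therefore moves by at most $VC_0\|\bar k\|^2$. It stays negative for $V=\frac\gamma{2C_0}(384/337)^{n-2}$, and then $e(\nu)\ge V/(V+3W)$.

(iii) Here $F_\nu=k*((1-F_\nu)\nu)$. Let $1<\theta'<\theta$ and $h=(1,0,\dots,0)$. Spread weight uniformly over $\{0\}\times\{\pm u\}^{n-1}$ so that $k*\nu(h)=\theta'$. On this cube, $k*\nu$ equals $s_n=e\,\theta'(337/384)^{n-1}$, which tends to zero. So $F_\nu(h)=\theta'/(1+s_n)>1$ for large $n$.

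Add a small weight at $h$. Its coefficient is negative, so $F_\nu(yh)<0$ for large $y$. Add a still smaller weight at such a point $yh$. The inequality $k*\nu<\theta$ holds on the whole support. ∎

The next lemma shows that, after averaging over a sphere, every such window contains an approximate copy of the Gaussian. Averaging over high dimensional spheres goes back to Schoenberg (1938). Here the window may change with the dimension.

**Lemma 9** *Let $Z\subset\mathbb R^n$ be finite and $\varepsilon>0$. For all large $d$, every radial nonincreasing window on $\mathbb R^d$ admits $q,\rho,R>0$ with*
$$\big|\,q\,E\,k\big(\rho z,R(U-U')\big)-e^{-|z|^2}\big|\le\varepsilon\qquad(z\in Z),$$
*where $U,U'$ are independent and uniform on the unit sphere of $\mathbb R^{d-n}$.*

**Proof** Fix $\beta$ with $\sup_{t\ge0}\big((1+t/\beta)^{-\beta}-e^{-t}\big)<\varepsilon$. Suppose the claim fails for windows $\varphi_d(|x|^2)$ along a sequence $d\to\infty$.

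Monotonicity and integrability make $s^{d/2}\varphi_d(s)$ bounded. So for $d>2\beta$, the function $s^\beta\varphi_d(s)$ attains a positive maximum. Rescaling the argument and the value, we may assume
$$\varphi_d(s)\le s^{-\beta},\qquad\varphi_d(1)=1 .$$
By Helly's theorem, a subsequence converges pointwise on $(0,\infty)$ to a nonincreasing $\varphi$.

For $s,s'>0$ and $t\ge0$, the variable $D=t+|\sqrt s\,U-\sqrt{s'}\,U'|^2$ tends to $t+s+s'$ in probability. Also $D\ge\sqrt{ss'}\,|U-U'|^2$, and $|U-U'|^2/4$ has a Beta law with both parameters $(d-n-1)/2$. Thus $ED^{-2\beta}$ stays bounded, and
$$E\varphi_d(D)\to\varphi(t+s+s') \tag{5}$$
whenever $t+s+s'$ is a continuity point of $\varphi$.

The Cauchy–Schwarz inequality for the averages of the kernel over two concentric spheres now gives
$$\varphi(s+s')^2\le\varphi(2s)\varphi(2s')$$
when the three arguments are continuity points. The right-continuous version of $\varphi$ satisfies this everywhere. It is at least 1 on $(0,1)$, and the inequality then forces it to be positive on $(0,\infty)$. Its logarithm is monotone and midpoint convex, hence convex and continuous. So $\varphi$ itself is continuous and log-convex.

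Since $\log\varphi(s)\le-\beta\log s$ with equality at 1, a supporting line of $\log\varphi$ at 1 has slope $-\beta$. Therefore
$$e^{-t}\le\varphi(1+t/\beta)\le(1+t/\beta)^{-\beta}.$$
By (5), the choice $\rho^2=1/\beta$, $R^2=1/2$, $q=1$ works for large $d$. This is a contradiction. ∎

**Theorem 10** *Fix a loss, $\varepsilon>0$ and $\theta>1$. There is $d_0$ such that the following hold for every $d\ge d_0$ and every radial nonincreasing window on $\mathbb R^d$.*

*(i) For any parameters that enter the gap, some distribution has Bayes error at most $\varepsilon$, while the expected error of the machine has upper limit at least $1-\varepsilon$. For RLS one can take $Y\equiv1$.*

*(ii) For RLS with any widths satisfying (2) and $\lambda=\sigma^{d/2}$, some distribution with $Y\equiv1$ has*
$$\limsup_mP\big(\|B\|_\infty\le\theta(1+m\lambda),\ f_m(X)<0\big)>0 .$$
*Hence no bound of the kind in Theorem 3 holds for $\theta>1$.*

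**Proof** Let $\sum_jw_j\delta_{z_j}$ be a Gaussian pattern in $\mathbb R^n$ with kernel matrix $G$. The values $v_j$ of its solution at the $z_j$ minimize
$$\sum_jw_j\psi(v_j)+v^TG^{-1}v. \tag{6}$$
Apply Lemma 9 to the differences $z_j-z_l$. Define a pattern $\nu$ in $\mathbb R^d$ by spreading weight $qw_j$ uniformly over the sphere $\{\rho z_j\}\times RS^{d-n-1}$.

By uniqueness, $F_\nu$ is invariant under rotations of the last $d-n$ coordinates. It is thus constant on each sphere and lies in the span of the sphere averages of the kernel. Its values minimize (6) with $G$ replaced by
$$G'_{jl}=q\,E\,k\big(\rho(z_j-z_l),R(U-U')\big).$$
On the $j$th sphere, $k*\nu=\sum_lG'_{jl}w_l$. The minimizer of (6) is continuous in $G$, and $G'$ is arbitrarily close to $G$ for large $d$, uniformly over the windows. So strictly negative values and strict upper bounds on $k*\nu$ are preserved.

For (i), choose $\eta_0$ close to 1, then $n$ large in Lemma 8(ii), and apply Lemma 6. The Bayes error is $(1-\eta_0)/2$, and the error of the machine is at least $\frac{1+\eta_0}2P(f_m(X)<0)$. For (ii), use Lemma 8(iii) and the second part of Lemma 6, noting that $m\lambda\ge\sqrt m$ for large $m$. ∎

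## Consistency for Safe Windows

We now prove a converse to Theorem 7. Call $k$ *tempered* if $\hat k>0$ and $\log\hat k$ is uniformly continuous. The Laplace and Matérn windows are examples.

**Lemma 11** *If $k$ is safe and $\eta$ is a positive constant, the minimizer of $J_\nu$ is nonnegative everywhere, for every finite measure $\nu$.*

**Proof** Rescale so that $\sigma=\lambda=1$. Minimizers converge when the objectives converge uniformly on bounded sets. We may therefore assume that $\nu$ has finite support $S$, and that $\psi$ is smooth and strongly convex with a minimizer $a>0$.

Write $-\psi'(t)/2=w(t)(a-t)$ with $w>0$. The optimality condition then gives $F(x)=a\,k_x^T(K+D)^{-1}\mathbf 1$. Here $K$ is the kernel matrix of $S$, $k_x=(k(x-z))_{z\in S}$, and $D$ is a positive diagonal matrix. Expanding the determinants in Cramer's rule in the entries of $D$ gives
$$k_x^T(K+D)^{-1}\mathbf 1=\frac{\sum_{T\subset S}\det K_T\,\big(\prod_{j\notin T}D_{jj}\big)\,I_T(x)}{\det(K+D)}\ge0,$$
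with $I_\emptyset=0$. ∎

To use this for nonconstant $\eta$, we must cut and paste functions at little cost in norm. The next lemma plays the role of the IMS localization formula for Schrödinger operators.

**Lemma 12** *Let $k$ be tempered and $\varepsilon>0$. There is $\delta\in(0,1)$ with the following property. If $\chi$ is a matrix-valued function of operator norm at most 1, with spectrum in the ball of radius $\delta/\sigma$, then $\|\chi f\|\le(1+\varepsilon)\|f\|$ for vector-valued $f$, where $\|f\|^2=\sum_j\|f_j\|^2$.*

**Proof** Take $\sigma=1$. Choose $r$ so that $\hat k$ changes by a factor at most $1+\varepsilon'$ over distances up to $2r$. Let $\phi$ be smooth and supported in the ball of radius $r$, with $\int\phi^2=1$. Let $P_\xi$ be the Fourier multiplier $\phi(\cdot-\xi)$, and $\tilde P_\xi$ the projection onto frequencies within $2r$ of $\xi$. Then
$$\mathcal N(f)^2=\int\|P_\xi f\|_{L^2}^2\,\hat k(\xi)^{-1}d\xi$$
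is within a factor $1+\varepsilon'$ of $\|f\|^2$.

For $\delta<r$, the commutator satisfies $[P_\xi,\chi]=[P_\xi,\chi]\tilde P_\xi$. By Bernstein's inequality $\chi$ is $\delta$-Lipschitz, so the integral kernel of the commutator is bounded by $\delta|x-y|\,|\check\phi(x-y)|$. Its norm on $L^2$ is thus at most $C_r\delta$. Minkowski's inequality gives $\mathcal N(\chi f)\le\mathcal N(f)+C_r'\delta\|f\|$. Take $\varepsilon'$ and then $\delta$ small. ∎

Fix a Schwartz probability density $\Phi$ with spectrum in the unit ball, and put $\Phi_s=s^{-d}\Phi(\cdot/s)$. Given $\varepsilon\in(0,1)$, choose $t_0>0$ with $\ell(t_0)\le\inf\ell+\varepsilon$. Then $\min_{|t|\le t_0}\psi(\eta,t)\le\psi^*(\eta)+\varepsilon$ for all $\eta$. By Lusin's theorem and smoothing, there is a function $u$ with compact spectrum such that
$$|u|\le t_0,\qquad\int\big(\psi(\eta,u)-\psi^*(\eta)\big)\,d\mu\le2\varepsilon .$$
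When $\eta$ is constant we take $u$ constant, with $u\ge0$ if $\eta>0$.

**Lemma 13** *Let $k$ be tempered.*

*(i) If $A_m\to\infty$, then $P(X\text{ is bad},\ M(X)>A_m)\to0$.*

*(ii) There is $N=N(\varepsilon)$ such that, for large $m$, every $f$ has a modification $\tilde f$ with $|\tilde f|\le N$ and*
$$J_\nu(\tilde f)\le(1+2\varepsilon)^2J_\nu(f)+\int\big(\psi(\eta,u)-\psi^*(\eta)\big)\,d\nu$$
*for every $\nu$. If $f\ge0$ and $u\ge0$, then $\tilde f\ge0$.*

**Proof** For a set $Z$ of finite volume $|Z|$, put $\chi=\Phi_{\sigma/\delta}*\mathbf 1_Z$ and $\tilde f=(1-\chi)f+\chi u$. For large $m$, the spectrum of $\chi u$ lies in the ball of radius $2/\sigma$. Convexity and Lemma 12 give
$$\psi(\eta,\tilde f)\le(1-\chi)\psi(\eta,f)+\chi\psi(\eta,u),\qquad\|\tilde f\|\le(1+\varepsilon)\|f\|+Ct_0\sqrt{|Z|/\sigma^d}. \tag{7}$$

(i) The set $V=\{M>A_m\}$ consists of at most $1/(\lambda A_m)$ cells. Let $Z$ be its $R\sigma$-neighborhood, with $R=R(\delta)$ so large that $\chi\ge1/2$ on $V$. Then $\lambda|Z|/\sigma^d\to0$. Apply (7) to $f_m$ and use $J(\tilde f_m)\ge\inf J$:
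$$\frac12\int_V\big(\psi(\eta,f_m)-\psi^*(\eta)\big)\,d\mu\le J(f_m)-\inf J+C\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, Lemma 2 shows that the expectation of the left side tends to zero. At a bad point the integrand is at least $\ell(0)-\psi^*(\eta)>0$.

(ii) Let $s_Q=\sup_Q|f|$. Lemma 1(i), with one atom in each cell, gives $\sum_Qs_Q^2\le\kappa\|f\|^2$. Let $Z$ be the union of the $s_Q^{1/d}\sigma$-neighborhoods of the cells with $s_Q>N_0\ge1$. Then $|Z|\le C\sigma^d\|f\|^2/N_0$. For $N_0=N_0(\varepsilon)$ large, (7) gives $\|\tilde f\|\le(1+2\varepsilon)\|f\|$, and the rapid decay of $\Phi$ gives $1-\chi\le1/s_Q$ on each such cell. Take $N=N_0+t_0$. ∎

**Lemma 14** *Let $k$ be safe and tempered. Let $\nu\le\mu$ be measures that may depend on $m$, and let $f$ be $o(1)$-minimizers of $J_\nu$. Then, for every fixed $A$,*
$$\int_{\{M\le A,\ \eta>0\}}\min(f,0)^2\,d\mu\to0 .$$

**Proof** Fix $\varepsilon$. For large $m$, the modification $\tilde f$ is a $C\varepsilon$-minimizer bounded by $N$. Choose finitely many disjoint compact sets $E_j$, and constants $\eta_j$ having the sign of $\eta$ on $E_j$. Make the uncovered mass and the differences $|\eta-\eta_j|$ on $E_j$ so small that the uncovered mass is at most $\varepsilon/N^2$ and
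$$\Big|\int\psi(\eta,h)\,d\nu-\sum_j\int_{E_j}\psi(\eta_j,h)\,d\nu\Big|\le\varepsilon\qquad\text{whenever }|h|\le N .$$
Let $O_j$ be disjoint neighborhoods of the $E_j$, and put $\chi_j=\Phi_{\sqrt\sigma}*\mathbf 1_{O_j}$. Then $\chi_j\ge0$, $\sum_j\chi_j\le1$, and $\chi_j\to1$ uniformly on $E_j$.

Let $J_j(h)=\int_{E_j}\psi(\eta_j,h)\,d\nu+\lambda\|h\|^2$, with minimizer $g_j$. Lemma 12, for the column $(\chi_j)$, gives for large $m$
$$\sum_jJ_j(g_j)\le\sum_jJ_j(\chi_j\tilde f)\le\inf J_\nu+C\varepsilon .$$
Let $\tilde g_j$ be the modification of $g_j$ for the constant $\eta_j$. By Lemmas 11 and 13, $\tilde g_j\ge0$ when $\eta_j>0$. Put $g=\sum_j\chi_j\tilde g_j$. Then $|g|\le N$ and $g=\tilde g_j+o(1)$ on $E_j$. Lemma 12, for the row $(\chi_j)$, gives
$$J_\nu(g)\le\sum_jJ_j(\tilde g_j)+C\varepsilon\le\inf J_\nu+C\varepsilon .$$
Hence $\lambda\|f-g\|^2\le C\varepsilon$, and $\int_{M\le A}(f-g)^2d\mu\le CA\varepsilon$ by Lemma 1(i). Finally, $\int_{\eta>0}\min(g,0)^2d\mu\le\varepsilon+o(1)$. ∎

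It remains to rule out values that are asymptotically zero, since these could have either sign.

**Theorem 15** *If $k$ is safe and tempered, the machine is universally consistent for every loss and all parameters satisfying (2).*

**Proof** By Lemmas 4 and 13(i) and a diagonal argument, it suffices to show that $P(X\text{ is bad},\ 1/A\le M(X)\le A)\to0$ for each fixed $A$.

Suppose not. By symmetry, assume that the failure occurs on $\{\eta>0\}$. By Lemmas 2 and 14, along a subsequence there are realizations $f$ of $f_m$ that are $o(1)$-minimizers of $J$, and compact sets $G\subset\{1/A\le M\le A,\ \eta>0\}$, with
$$\sup_G|f|\to0,\qquad\int_G\eta\,d\mu\ge\beta>0 .$$
The part of $G$ in cells adjacent to a cell of load above $A'$ has mass at most $3^dA/A'$. Taking $A'$ large, and shrinking $G$ and $\beta$, we may assume that all points within $\sigma$ of $G$ have load at most $A'$.

Let $\nu$ be the restriction of $\mu$ to the complement of $G$. For every $\varepsilon>0$ we have $|\psi(\eta,s)-\ell(0)+b\eta s|\le\varepsilon|s|+C_\varepsilon s^2$. So for functions $h$ with $\lambda\|h\|^2$ bounded, Lemma 1(i) gives
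$$\int_G\big(\psi(\eta,f+th)-\psi(\eta,f)\big)\,d\mu=-tb\int_G\eta h\,d\mu+o(t)+o(1). \tag{8}$$
Here we let $m\to\infty$ first and $t\downarrow0$ second.

*Step 1: $f$ is also an $o(1)$-minimizer of $J_\nu$.* Let $f^*$ minimize $J_\nu$, and put $h=f^*-f$. Lemma 14 gives $\int_G\eta h\,d\mu\ge-o(1)$. By (8) and convexity,
$$-o(1)\le J(f+th)-J(f)\le t\big(J_\nu(f^*)-J_\nu(f)\big)+o(t)+o(1).$$
Dividing by $t$ proves the claim.

*Step 2: a direction in which $J_\nu$ is almost linear.* Fix $\varepsilon<1/2$. Choose $\tau$ so that the subgradients of $\ell$ on $[-2\tau,2\tau]$ differ by at most $\varepsilon$. For $r<1$, put
$$v(x)=\big(1-\operatorname{dist}(x,G)/(r\sigma)\big)_+ ,$$
and let $\bar x$ be a nearest point of $G$ to $x$. Apply Schur's test to the differences $k_\sigma(\cdot-x)-k_\sigma(\cdot-\bar x)$ on $\{v>0\}$. Their inner products tend uniformly to zero with $r$, and are dominated by a summable series over cells. Hence
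$$\int_{v>0}\big(f(x)-f(\bar x)\big)^2d\mu\le\omega(r)A'\lambda\|f\|^2,\qquad\omega(r)\to0\text{ as }r\to0 .$$
Fix $r$ so that $\mu\{v>0,\ |f|>\tau\}\le\varepsilon^2$ for large $m$. Put $g=\Phi_{s\sigma}*v$, with a fixed $s$ so small that $|g-v|\le\varepsilon$. Then $0\le g\le1$, and $g\ge1/2$ on $G$. Since $v$ vanishes outside $3^dA/\lambda$ cells, $\lambda\|g\|^2$ is bounded.

For $t\le\min(\tau,1)$, consider $\psi(\eta,f+tg)+\psi(\eta,f-tg)-2\psi(\eta,f)$. It is at most $\varepsilon t$ where $|f|\le\tau$, and at most $Ctg\sqrt{1+\psi(\eta,f)}$ everywhere. On $\{v=0\}$ use $g\le\varepsilon$, and on $\{v>0,\ |f|>\tau\}$ use the Cauchy–Schwarz inequality. For small $t$ we obtain
$$J_\nu(f+tg)+J_\nu(f-tg)-2J_\nu(f)\le C\varepsilon t .$$

*Step 3: contradiction.* By Step 1, $J_\nu(f-tg)\ge J_\nu(f)-o(1)$. So $J_\nu(f+tg)\le J_\nu(f)+C\varepsilon t+o(1)$. Adding (8),
$$J(f+tg)\le J(f)-t\,(b\beta/2-C\varepsilon)+o(t)+o(1).$$
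For small $\varepsilon$ and $t$, this contradicts the fact that $f$ is an $o(1)$-minimizer of $J$. ∎

## Discussion

Theorems 5, 7, 10 and 15 and Lemma 8 combine as follows.

**Corollary 16** *Assume (2), and fix any loss. For a tempered window, the machine is universally consistent if and only if the window is safe or the parameters do not enter the gap. For the Gaussian window with $d\ge2$, and for every radial nonincreasing window with $d\ge d_0$, it is universally consistent if and only if the parameters do not enter the gap.*

Safe tempered windows exist on the line. For $k(x)=e^{-|x|}$, the interpolant $I_S$ equals $\cosh(x-c)/\cosh r$ between neighboring nodes $c\pm r$, and decays exponentially beyond the extreme nodes. For $k=\operatorname{sech}$, repeated use of the identity $k(x-t)-k(x)k(t)=k(x-t)\tanh x\tanh t$ gives
$$1-I_S(x)=\frac1\pi\int\operatorname{sech}(x-t)\prod_{z\in S}\tanh(x-z)\tanh(t-z)\,dt<1 .$$
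So Theorem 10 cannot hold in every dimension.

The proofs also locate the failure. For tempered windows, Lemmas 4 and 13(i) show that errors persist only where a cell has mass comparable to $\lambda$. There the fit can overshoot at one point and answer with a negative coefficient, which reverses the sign nearby. For the Gaussian window and $Y\equiv1$, RLS can misclassify a fraction $1-C(0.88)^d$ of the points in this way. Parzen Windows with the same width makes no error on that problem.

The counterexamples have a limited scope. They fail along a subsequence of sample sizes. They also need input laws without a density, since with a density the load tends to zero in the gap and Lemma 4 applies. Offset terms are not covered, and data-dependent $\lambda$ is covered only in Theorem 3. We do not give an explicit $d_0$. We leave open the case $\theta=1$ of the barrier and the Gaussian window on the line.

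## Summary

We have shown that the path from Parzen Windows to lightly regularized kernel machines generally passes through inconsistent classifiers. Above the barrier of Zhang, Peng, and Riedel, RLS obeys the finite sample bound of Parzen Windows up to a constant, and in high dimension no lower multiple of the barrier has this property. For all the losses considered, universal consistency holds on both sides of the gap $\sigma^d\ll\lambda\ll1$. Inside it, for tempered windows, consistency is decided by the sign of the interpolants of a constant. In high dimension every radial nonincreasing window fails there, with error arbitrarily close to one.
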